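# Beyond the Neural SDE - Large deviations and Bayesian phase transitions in very deep residual networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For odd activations such as tanh, the diffusion limit of a residual network is an affine function of the input. We show that the exact Bayesian posterior of a network of depth $L$ and width $d\ll L$ escapes from this limit at sample size of order $d\log^2L$. For scalar inputs we prove a large deviation principle in function space with an explicit, staircase-shaped rate function. It yields the full phase diagram of the posterior, with sharp constants, from linear regression through polynomial phases to nonparametric consistency.

## 1 Introduction

This work asks what a very deep residual network (ResNet) learns when its random initialization is used as a prior. Peluchetti and Favaro [14, 15] showed that ResNets whose parameter variances shrink like $1/L$ converge to diffusion processes. Their aim was to obtain flexible priors on functions, and their leading example was $\phi=\tanh$. In that example, however, the limiting SDE is linear, so its flow is affine. Letting the width diverge as well gives linear regression [16].

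This does not settle the question for the network itself. A posterior based on $n$ observations is sensitive to events of prior probability $e^{-cn}$, which convergence in distribution does not see. We compute the probabilities of these events, for fixed width and for widths $d=L^{\gamma+o(1)}$ with $\gamma<1$. We find that: i) in every input dimension, the posterior performs linear regression when $n$ is a small multiple of $d\log^2L$; ii) it is consistent for every continuous regression function when $n\gg d\log^2L$; iii) in between, for scalar inputs, it solves an explicit penalized least squares problem and undergoes discontinuous phase transitions. Thus the diffusion can describe the posterior for a non-affine target only if the depth is exponential in $\sqrt{n/d}$.

The mechanism is the following. Pre-activations are typically of order $L^{-1/2}$, where $\phi$ is almost linear. The linear dynamics have log-normal tails, so they magnify the state by $L^{a/2}$ with probability $\exp(-ca^2d\log^2L)$. As $a$ increases, the Taylor terms of $\phi$ become visible in the output one at a time.

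## 2 Large Deviations from the Neural SDE

### 2.1 Architecture, Parameter Distributions and Activation Functions

The input $z$ ranges over the closed unit ball $\mathbb B\subset\mathbb R^p$, with $p$ fixed. We consider the identity ResNet of [14],

$$x_0=Ez,\qquad x_{l+1}=x_l+\phi(W_lx_l+b_l)\in\mathbb R^d\qquad(0\le l<L),$$

and denote by $f_L(z)$ the first coordinate of $x_L$. All limits are as $L\to\infty$.

**Assumption 2.1** (Parameters and Width). *All parameters are independent. The entries of $W_l$ are $\mathcal N(0,\sigma_w^2/(dL))$ and those of $b_l$ are $\mathcal N(0,\sigma_b^2/L)$, for fixed $\sigma_w,\sigma_b>0$. The width satisfies $d\ge p+2$ and $\log d/\log L\to\gamma\in[0,1)$. The $d\times p$ matrix $E$ is deterministic, and the singular values of $E/\sqrt d$ are bounded away from $0$ and $\infty$.*

**Assumption 2.2** (Activation Function). *The function $\phi$ is odd and smooth, and it is bounded together with each of its derivatives. Moreover $|\phi'|\le\phi'(0)=1$, and $\phi^{(k)}(0)\ne0$ for all odd $k$.*

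Examples are $\tanh$, $\arctan$ and $\sin$. Fixed width corresponds to $\gamma=0$. For $p=1$ one may copy the input into every unit, as in [14].

### 2.2 The Rate Function

The speed of the large deviations is

$$s=\frac{d\log^2L}{8\sigma_w^2}.$$

Let $\mathcal P_k$ denote the polynomials of degree at most $k$, and let $p=1$. For odd $k\ge1$ and even $m$ with $0\le m<k$, let $\mathcal V_{k,m}$ be the closure in $C[-1,1]$ of

$$\{P(z)+Q(z-c):\ P\in\mathcal P_{m+1},\ Q\in\mathcal P_k\text{ odd},\ c\in\mathbb R\}.$$

Its cost is

$$J(k,m)=\min\big\{a_1^2+a_2^2:\ k(1-a_1)\le1+\gamma,\ \ m(1-a_1)+(1-a_2)\le1+\gamma\big\}.\tag{1}$$

With $I_\infty=(1-\gamma)^2$, the rate function is

$$I(f)=I_\infty\wedge\inf\{J(k,m):f\in\mathcal V_{k,m}\}.$$

For $r<I_\infty$, the level set $\{I\le r\}$ is a finite union of sets $\mathcal V_{k,m}$. It is therefore a closed subset of a finite-dimensional space.

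We have $\mathcal V_{1,0}=\mathcal P_1$ and $\mathcal V_{3,0}=\mathcal P_3$. We also have $\mathcal V_{k,m}\supset\mathcal P_{(k+m+1)/2}$. Indeed, for fixed $c\neq0$ the defining space is spanned by $D=(k+m+3)/2$ distinct powers of $1-z/c$. By a Vandermonde determinant it contains $z^j+O(1/c)$ for each $j<D$, and we let $c\to\infty$.

For $\gamma=0$, (1) gives $J(k,m)=(1-t)^2+m^2t^2$ with $t=1/\max\{k,m^2+1\}$. The first steps of the staircase are as follows.

| Functions | $\mathcal P_1$ | $\mathcal P_3$ | $\mathcal V_{5,0}$ | $\mathcal V_{7,0}\supset\mathcal P_4$ | $\mathcal V_{9,0}\supset\mathcal P_5$ | $\cdots$ | all |
|---|---|---|---|---|---|---|---|
| Cost | $0$ | $4/9$ | $16/25$ | $36/49$ | $64/81$ | $\cdots$ | $1$ |

For $\gamma>0$ only steps with $k<1+1/\gamma$ remain. The smallest positive value of $I$ is $I_1=\min\{(2-\gamma)/3,\,1-\gamma\}^2$.

### 2.3 Large Deviations in Function Space

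Our main result is a large deviation principle in the form of [3], with level sets that are closed but not compact. Distances in this subsection are in the supremum norm. All proofs are in the Appendix.

**Theorem 2.1.** *Let $p=1$ and $\varepsilon>0$. Under Assumptions 2.1 and 2.2:*

*i) for every $f\in C[-1,1]$,*
$$\Pr(\|f_L-f\|_\infty<\varepsilon)\ge e^{-(I(f)+o(1))s};$$

*ii) for every $r\ge0$,*
$$\Pr(\operatorname{dist}(f_L,\{I\le r\})\ge\varepsilon)\le e^{-(r-o(1))s}.$$

The speed and the cost of leaving the affine functions are the same in every input dimension.

**Theorem 2.2.** *Let $p\ge1$ and $\varepsilon>0$. Under the same assumptions:*

*i) for odd $k$, $\Pr(\operatorname{dist}(f_L,\mathcal P_k)\ge\varepsilon)\le e^{-(\min\{J(k+2,0),I_\infty\}-o(1))s}$;*

*ii) for every $f\in C(\mathbb B)$, $\Pr(\|f_L-f\|_\infty<\varepsilon)\ge e^{-(pI_\infty+o(1))s}$;*

*iii) if $f(z)=g(\langle u,z\rangle)$ with $g$ continuous and $|u|=1$, then the upper and lower limits of $-s^{-1}\log\Pr(\|f_L-f\|_\infty<\varepsilon)$ both tend to $I(g)$ as $\varepsilon\downarrow0$.*

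### 2.4 Posterior Phase Transitions

We observe $Y_i=f_0(Z_i)+\varepsilon_i$ for $i\le n$, where $f_0\in C(\mathbb B)$. The $Z_i$ are i.i.d. from a law $\mu$ with a Lebesgue density, and the $\varepsilon_i$ are independent standard Gaussians. The prior $\Pi$ is the law of $f_L$. We use the ordinary posterior, without tempering or truncation.

Let $\Lambda(f)$ be the likelihood ratio of $f$ to $f_0$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. Let $f_{\rm lin}$ be the $L^2(\mu)$ projection of $f_0$ onto $\mathcal P_1$, and put $\rho(f,g)=\|1\wedge|f-g|\|_\mu$. The posterior *concentrates on* a set if the posterior mass of each $\rho$-neighborhood of fixed radius tends to one in probability.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $n/(2s)\to\alpha\in(0,\infty]$.*

*i) Let $p=1$ and $\alpha<\infty$. Then*
$$\mathcal F(f)=I(f)+\alpha\|f-f_0\|_\mu^2$$
*attains its minimum, the posterior concentrates on its minimizers, and the evidence satisfies $-s^{-1}\log\int\Lambda\,d\Pi\to\min\mathcal F$ in probability.*

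*ii) For any $p$, if $\alpha<\infty$ and $\alpha\|f_0-f_{\rm lin}\|_\mu^2<I_1$, the posterior concentrates on $f_{\rm lin}$.*

*iii) For any $p$, if $\alpha=\infty$, the posterior concentrates on $f_0$.*

We give three consequences for $p=1$.

First, let $\gamma=0$ and let $f_0$ be quadratic or cubic. The posterior jumps from $f_{\rm lin}$ to $f_0$ at

$$n\sim\frac{d\log^2L}{9\sigma_w^2\|f_0-f_{\rm lin}\|_\mu^2}.$$

Second, let $\gamma=0$ and let $f_0$ be $C^1$ but not a polynomial. On $\mathcal P_k$ we have $I\le(1-1/(2k-1))^2$, and the squared approximation error is $O(k^{-2})$. Hence $\min\mathcal F<1$, and all minimizers are polynomials. Their degrees diverge as $\alpha\to\infty$, so there are infinitely many phases.

Third, let $\gamma\ge1/2$. For every non-affine $f_0$ there is a single jump from $f_{\rm lin}$ to $f_0$, at

$$n\sim\frac{d\log^2(L/d)}{4\sigma_w^2\|f_0-f_{\rm lin}\|_\mu^2}.$$

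## 3 Related Work and Conclusions

The model and its diffusion limit are due to [14, 15], and its collapse to linear regression at infinite width to [16]. Infinite-depth limits of other residual blocks are studied in [7, 11], and log-normal fluctuations in [9]. These works describe typical draws from the prior. Large deviations at fixed depth and diverging width are studied in [10].

The posterior of deep linear networks is computed exactly in [5]. For weakly nonlinear feedforward networks, [6] gives a perturbative expansion, and [4] takes depth and width to infinity before the sample size. Theorem 2.3 is non-perturbative and lets depth and sample size diverge together. Contraction results such as [1, 13] give rates for priors designed to be flexible. They do not address the sample size at which depth stops suppressing nonlinearity.

Our proofs borrow the contraction principle [8], the Gram–Schmidt analysis of isotropic matrix products [12], controlled changes of measure [2] and Schwartz's testing argument [17].

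In conclusion, the deep tanh ResNet is a flexible prior although its limit is not, and the price of this flexibility is of order $d\log^2L$ observations. We have not determined the rate function for non-ridge functions when $p\ge2$, nor treated $\gamma\ge1$. The thresholds are asymptotic, and we give no error bounds at a fixed depth.

## References

[1] I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. *JMLR*, 26(122), 2025.

[2] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[3] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

[4] B. Hanin and T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.

[5] B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. *PNAS*, 120(23), 2023.

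[6] B. Hanin and A. Zlokapa. Bayesian inference with deep weakly nonlinear networks. Preprint, 2024.

[7] S. Hayou. On the infinite-depth limit of finite-width neural networks. arXiv:2210.00688, 2022.

[8] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[9] M. B. Li, M. Nica, and D. M. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. In *NeurIPS*, 2021.

[10] C. Macci, B. Pacchiarotti, and G. L. Torrisi. Large and moderate deviations for Gaussian neural networks. Preprint, 2024.

[11] P. Marion, A. Fermanian, G. Biau, and J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.

[12] C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Communications in Mathematical Physics*, 103:121–126, 1986.

[13] H. D. Nguyen, J. Westerhout, and J. Arbel. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.

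[14] S. Peluchetti and S. Favaro. Neural SDE - Information propagation through the lens of diffusion processes. In *4th Workshop on Bayesian Deep Learning, NeurIPS*, 2019.

[15] S. Peluchetti and S. Favaro. Infinitely deep neural networks as diffusion processes. In *AISTATS*, 2020.

[16] S. Peluchetti and S. Favaro. Doubly infinite residual neural networks: a diffusion process approach. *JMLR*, 22, 2021.

[17] L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.

## A Rescaling and Moment Bounds

Constants $c,C$ do not depend on $L$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Put

$$\lambda=\tfrac12\log L,\qquad\kappa=\frac{\sigma_w}{\sqrt{dL}}=e^{-(1+\gamma+o(1))\lambda}.$$

Then $s=\lambda^2/(2\kappa^2L)$, $d\lambda=o(s)$ and $s=o(L)$.

Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^{d+1}$. The vector $\xi_l=(\kappa x_l,\sigma_be^{-\lambda})$ satisfies

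$$\xi_{l+1}=\xi_l+\kappa\phi(\mathsf W_l\xi_l),\qquad\xi_0=e^{-\lambda}U_0y,\qquad y=(z,1).\tag{2}$$

Here the $\mathsf W_l$ are independent standard Gaussian $d\times(d+1)$ matrices, whose rows we call $w_i$. The singular values of $U_0=\operatorname{diag}(\sigma_wE/\sqrt d,\sigma_b)$ lie in $[c,C]$. We let $y$ range over all of $\mathbb R^{p+1}$. Then $\xi_l(y)$ is odd in $y$, and $f_L(z)=F(z,1)$ for $F=\xi_{L,1}/\kappa$.

Define $\beta_j=(\gamma(j-1)-1)_+$. These exponents account for a single unit having weights of order $\sqrt d$. They satisfy

$$1+\gamma+\beta_j=\max\{1+\gamma,\gamma j\},\qquad\sum_i\beta_{j_i}\le\beta_j\ \text{ if }\ \sum_i(j_i-1)=j-1.\tag{3}$$

For fixed $\theta\geq0$ let $q=q(\theta)=\theta d\lambda/\sigma_w^2$. Then $q\lambda=2\theta s$ and $q^2\kappa^2/2=\theta^2s/L\to0$.

If $G$ is standard Gaussian in $\mathbb R^d$, $u\in\mathbb R^{d+1}$ and $Q\ge2$, then

$$\mathbb E|u+\tau G|^Q\le\big(|u|^2+(Q+d)\tau^2\big)^{Q/2}.\tag{4}$$

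Indeed, by the heat equation and Hölder's inequality, $h(t)=\mathbb E|u+\sqrt tG|^Q$ satisfies $h'\le\frac12Q(Q+d)h^{1-2/Q}$.

**Lemma A.1.** *Fix $K\ge1$ and $\theta,\delta>0$, and put $B_j=e^{(\beta_j+(j-1)\delta)\lambda}$. Let $\Phi$ be the composition of at most $tL$ consecutive layers of (2), where $t\le1$. Uniformly in $\xi\in\mathbb R^{d+1}$ and unit vectors $u$, the variable*

$$N=\max_{1\le j\le K}\big(|D^j\Phi(\xi)[u,\dots,u]|/B_j\big)^{1/j}$$

*satisfies $\mathbb EN^{q(\theta)}\le e^{(t\theta^2+o(1))s}$.*

*Proof.* Let $v_j$ be the $j$-th directional derivative at the current layer, and let $N$ be the corresponding maximum. The sum $H=\sum_j(|v_j|/B_j)^{q/j}$ starts from $1$ and dominates $N^q$. It suffices to show that one layer multiplies its expectation by at most $1+(1+o(1))q^2\kappa^2/2$.

Condition on the past. We may assume $N>0$. Put $u_j=v_j/(B_jN^j)$, so that $\max_j|u_j|=1$. Fix $j$ and let $Q=q/j$. Keeping the same normalization, the layer maps $u_j$ to $u_j'=u_j+\kappa\zeta$. It suffices to prove

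$$\mathbb E|u_j'|^Q\le(1+q^2\kappa^2/2)|u_j|^Q+o(q^2\kappa^2).\tag{5}$$

Let $g_i$ be the projection of $w_i$ onto the span of $u_1,\dots,u_K$. By Faà di Bruno's formula and (3),

$$\zeta_i=\phi'(\langle w_i,\xi_l\rangle)\langle w_i,u_j\rangle+r_i,\qquad|r_i|\le C\sum_{m=2}^K|g_i|^m/B_m.$$

Both summands are odd functions of $w_i$. Put $\zeta_i''=r_i\mathbb 1\{|g_i|>\lambda\}$ and $\zeta'=\zeta-\zeta''$.

The $\zeta_i'$ are independent and symmetric. They satisfy $|\zeta_i'|\le|\langle w_i,u_j\rangle|+\eta$, where $\eta=C\lambda^Ke^{-\delta\lambda}\to0$. By the contraction principle, the expectation of a convex function of $\zeta'$ does not decrease if we replace $\zeta'$ by $|u_j|G+\eta\operatorname{sign}G$. Since $\operatorname{sign}G=\sqrt{\pi/2}\,\mathbb E[G\mid\operatorname{sign}G]$, convexity allows a further replacement by $(|u_j|+2\eta)G$. So (4) gives

$$\mathbb E|u_j+\kappa\zeta'|^Q\le(|u_j|^2+D)^{Q/2}\le|u_j|^Q+\tfrac12QD(|u_j|^2+D)^{Q/2-1},$$

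where $D=(Q+d)\kappa^2(|u_j|+2\eta)^2$. Recall that $d=o(Q)$. The last term is $(1+o(1))Q^2\kappa^2|u_j|^Q/2$ if $|u_j|\ge1/2$, and is $o(q^2\kappa^2)$ otherwise. The same argument bounds the moment of order $4Q$ by a constant.

To handle $\zeta''$, let $S=\sum_i|g_i|^2\mathbb 1\{|g_i|>\lambda\}$. For large $L$ we have $\Pr(S>0)\le de^{-\lambda^2/4}$ and $\mathbb Ee^{S/4}\le2$. By (3), $\kappa/B_m\le e^{-\delta\lambda/2}d^{-m/2}$ for $2\le m\le K$. Therefore

$$1+\kappa|\zeta''|\le1+Ce^{-\delta\lambda/2}\sum_{m=2}^K(S/d)^{m/2}\le\exp\big(Ce^{-\delta\lambda/K}S/d\big),$$

and $(1+\kappa|\zeta''|)^{4Q}\le e^{S/4}$ for large $L$. Now $|u_j'|\le(1\vee|u_j+\kappa\zeta'|)(1+\kappa|\zeta''|)$. Hölder's inequality gives

$$\mathbb E[|u_j'|^Q;S>0]\le C\Pr(S>0)^{1/2}=o(1/L).$$

On $\{S=0\}$ we have $\zeta=\zeta'$, so (5) follows. □

**Corollary A.2.** *Fix $j\geq1$ and $\theta,\delta>0$, and let $l\le L$ be deterministic. Outside an event of probability at most $e^{-(\theta^2-o(1))s}$,*

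$$\sup_{|y|\le2}\|D^j\xi_l(y)\|\le C\max_{i\in\{j,j+1\}}e^{(\beta_i-i(1-\theta-\delta))\lambda}.$$

*Proof.* Apply Lemma A.1 with $K=j+1$ at the point $e^{-\lambda}U_0y$, in the direction of $U_0y'$. Average $N^q$ over $|y|\le2$ and $|y'|=1$. By Markov's inequality, this average is at most $e^{\theta\lambda q}$ outside an event of the stated probability. Since $q\to\infty$, this bounds the $L^{p+2}$ norms of $D^j\xi_l$ and $D^{j+1}\xi_l$ by the right-hand side. Morrey's inequality in $\mathbb R^{p+1}$ finishes the proof. □

**Lemma A.3.** *Let $\sigma_1\ge\sigma_2$ be the two largest singular values of a product $G$ of $tL\le L$ independent matrices $\mathrm I+\kappa W$, where $W$ is standard Gaussian of size $d\times d$. For fixed $\theta_1\ge\theta_2\ge0$ and $q_i=q(\theta_i)$,*

$$\mathbb E(1\vee\sigma_1)^{q_1}(1\vee\sigma_2)^{q_2}\le e^{(t|\theta|^2+o(1))s}.$$

*Proof.* The integrand is at most $1+\sigma_1^{q_1}+\sigma_1^{q_1}\sigma_2^{q_2}$, and the second term is a special case of the third.

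For an independent uniform orthonormal pair $(e,e')$, define $r_1=|Ge|$ and $r_1r_2=|Ge\wedge Ge'|$. Given $G$, with probability at least $e^{-Cd}$ this pair is within $1/10$ of the two leading right singular vectors. Then $r_1\ge\sigma_1/2$ and $r_1r_2\ge\sigma_1\sigma_2/2$. Hence

$$\mathbb E\sigma_1^{q_1}\sigma_2^{q_2}\le e^{Cd}2^{q_1}\,\mathbb Er_1^{q_1}r_2^{q_2}.$$

Orthonormalize the image pair after each factor. If the current pair is $(v_1,v_2)$, the next factor multiplies $r_i$ by at most $|v_i+\kappa Wv_i|$. The vectors $Wv_1$ and $Wv_2$ are independent standard Gaussians. By (4), the expectation grows by at most $\exp(\sum_iq_i(q_i+d)\kappa^2/2)$ per factor, which proves the claim. □

## B Proof of the Upper Bounds

Fix $0<r<I_\infty$; for other $r$, Theorem 2.1 ii) is trivial. We discard finitely many events of probability at most $e^{-(r-o(1))s}$. Let $K$ be the largest integer with $K(1-\sqrt r)\le1+\gamma$.

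*Proof of Theorem 2.2 i).* Apply Corollary A.2 with $j=K+1$, $\theta=\sqrt r$ and small $\delta$. Since $1-\sqrt r>\gamma$, (3) gives $\sup_{|y|\le2}\|D^{K+1}F(y)\|=o(1)$. Thus $F$ is within $o(1)$ of its Taylor polynomial of degree $K$ at $0$, which is odd. If $r<J(k+2,0)$, then $K\le k+1$, so this polynomial has degree at most $k$. □

*Proof of Theorem 2.1 ii).* Now $y\in\mathbb R^2$, and it remains to find the structure of the Taylor polynomial of $F$.

**Step 1: blocks.** Fix a small $\delta>0$ and an integer $M\ge4/\delta^2$. Split the network into blocks $\Phi_1,\dots,\Phi_M$ of at most $2L/M$ layers each. Lemma A.1 with $\theta=\delta M/2$ gives $\Pr(N>e^{\delta\lambda})\le e^{-(2-o(1))s}$ for each block and direction. By polarization and a union bound over a net of $e^{Cd}$ directions, we may assume

$$\|D^j\Phi_i(0)\|\le e^{(\beta_j+2j\delta)\lambda}\qquad(i\le M,\ j\le K).\tag{6}$$

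Write

$$D\Phi_i(0)=\begin{pmatrix}G_i&h_i\\0&1\end{pmatrix},\qquad A_j(i)=\frac1\lambda\sum_{i'\le i}\log^+\sigma_j(G_{i'}),\qquad A_j=A_j(M)\quad(j=1,2).$$

The set $\{A_1\ge A_2\ge0,\ |A|\ge\sqrt r+\delta\}$ is covered by finitely many half-planes $\{\langle\theta,A\rangle\ge r\}$ with $|\theta|^2=r$ and $\theta_1\ge\theta_2\ge0$. By independence and Lemma A.3, $\mathbb Ee^{2s\langle\theta,A\rangle}\le e^{(r+o(1))s}$. So we may also assume

$$|A|\le\sqrt r+\delta.\tag{7}$$

The rest of the proof is deterministic. We write $\lesssim$ for inequality up to a factor $e^{C\delta\lambda}$, with $C$ depending only on $K$. For large $L$ this factor absorbs constants depending on $M$.

**Step 2: a slow input direction.** Let $T_{i,i'}=D\Phi_{i'}(0)\cdots D\Phi_{i+1}(0)$. On $\mathbb R^d$ this map is $G_{i'}\cdots G_{i+1}$. It sends $e_{d+1}$ to $e_{d+1}+\sum_{i<j\le i'}G_{i'}\cdots G_{j+1}h_j$, and $|h_j|\lesssim1$ by (6). Bounding each term separately gives

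$$\|T_{i,i'}\|\lesssim e^{(A_1(i')-A_1(i))\lambda},\qquad\|\wedge^2T_{0,i}\|\lesssim e^{(A_1(i)+A_2(i))\lambda}.$$

Put $U_i=T_{0,i}U_0$. Let $u_1,u_2$ be orthonormal eigenvectors of $\sum_{i=0}^MU_i^\top U_i$, with eigenvalues $e^{2a_1\lambda}\ge e^{2a_2\lambda}$.

Express each $U_i$ in an orthonormal basis of its range and apply the Cauchy–Binet formula to the stacked matrix. A minor with rows from $U_i$ and $U_{i'}$, where $i\le i'$, is at most $\|\wedge^2U_i\|\,\|T_{i,i'}\|$. Hence $a_1+a_2\le A_1+A_2+C\delta$.

Let $\Delta=(A_1-a_1)_+$. For all $i$ and all unit vectors $y$ we obtain

$$|U_iu_2|\lesssim e^{(A_2+\Delta)\lambda},\qquad|U_iy|\lesssim e^{\min\{A_1(i),A_1-\Delta\}\lambda}\le e^{(A_1(i)+A_1-\Delta)\lambda/2}.\tag{8}$$

**Step 3: the chain rule.** Let $\Phi=\Phi_M\circ\cdots\circ\Phi_1$ and $3\le j\le K$. The derivative $D^j\Phi(0)[U_0y_1,\dots,U_0y_j]$ is a sum of boundedly many terms. They are indexed by rooted trees with $j$ leaves, whose internal vertices are assigned to blocks. Each term has three kinds of factors.

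- A vertex in block $i$ with $m$ children applies $D^m\Phi_i(0)$. Oddness forces $m\ge3$. By (3) and (6), the product of the norms of all vertices is $\lesssim e^{\beta_j\lambda}$.
- A leaf $y$ whose parent is in block $i+1$ contributes $|U_iy|$.
- An edge leaving an internal vertex, including the edge from the root to the output, contributes some $\|T_{i',i''}\|$.

Take unit vectors with $y_1=u_2$. Each edge of the third kind has at least two leaves other than $y_1$ below it. Share its exponent $A_1(i'')-A_1(i')$ equally among those leaves. A leaf whose parent is in block $i+1$ receives at most $(A_1-A_1(i))/2$ in total. By (8), each of $y_2,\dots,y_j$ then carries exponent at most $A_1-\Delta/2$. The sum over all leaves is at most

$$A_2+\Delta+(j-1)(A_1-\Delta/2)\le A_2+(j-1)A_1.$$

For an arbitrary unit vector $y_1$, sharing among all leaves gives the bound $jA_1$. Using (3), we conclude that

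$$\begin{aligned}\|D^jF(0)\|&\lesssim e^{(\max\{1+\gamma,\gamma j\}-j(1-A_1))\lambda},\\ \|D^jF(0)[u_2,\cdot]\|&\lesssim e^{(\max\{1+\gamma,\gamma j\}-(j-1)(1-A_1)-(1-A_2))\lambda}.\end{aligned}\tag{9}$$

**Step 4: conclusion.** Let $C$ be the constant implicit in (9), and put $A_i'=A_i+(C+1)\delta$. For small $\delta$, (7) gives $|A'|<1-\gamma$. Let $k\le K$ be the largest odd integer with $k(1-A_1')\le1+\gamma$. Let $m<k$ be the largest even integer with $m(1-A_1')+(1-A_2')\le1+\gamma$. Then $k\geq1$ and $m\geq0$.

By (9), the homogeneous Taylor terms of $F$ of degree $j>k$ are $O(e^{-\delta\lambda})$. Those of degree $j>m+1$ are within $O(e^{-\delta\lambda})$ of a multiple of $\langle u_1,y\rangle^j$. Setting $y=(z,1)$ gives $\operatorname{dist}(f_L,\mathcal V_{k,m})=o(1)$.

Finally, $J(k,m)\le|A'|^2\le r+O(\delta)$. There are finitely many pairs with $k\le K$, so $J(k,m)\le r$ if $\delta$ was chosen small enough. □

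## C Proof of the Lower Bounds

Let $y_1,\dots,y_{p+1}$ now be any basis of the affine functions of $z$. This changes $U_0$ in (2) by a fixed invertible factor. Fix $1\le p'\le p$ and expansion rates

$$a_1=\dots=a_{p'}=\bar a\in(0,1-\gamma/2),\qquad0\le a_i\le\bar a/2\quad(i>p').$$

Write $y'=(y_1,\dots,y_{p'})$. A multi-index $\nu$ of odd degree $|\nu|$ is called *steered* if $\sum_{i>p'}\nu_i\le1$.

**Proposition C.1.** *Suppose that one of the following holds:*

*a) $f=\sum f_\nu y^\nu$, where each $\nu$ is steered and satisfies either $|\nu|=1$ or $\sum_i\nu_i(1-a_i)<1+\gamma$;*

*b) $\bar a>1-\gamma$ and $f=\sum_{j=1}^h\phi(\langle v_j,y'\rangle)$ for fixed $v_1,\dots,v_h\in\mathbb R^{p'}$.*

*Then $\Pr(\|f_L-f\|_\infty<\varepsilon)\ge e^{-(|a|^2+o(1))s}$ for every $\varepsilon>0$.*

*Proof.* Put $T=\lfloor L/\lambda\rfloor$, and $h=0$ in case a). We divide the network into $T$ *alignment* layers, $L-2T-h$ *expansion* layers, $T$ *steering* layers and $h$ final layers. Let $\tau_l$ increase linearly from $0$ to $1$ during expansion and be constant elsewhere.

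**Step 0: normalization and change of measure.** For steered $\nu$ let $a_\nu=\sum_i\nu_ia_i$. For the other $\nu$ of odd degree, use the same formula with $a_i$ replaced by $\bar a/2$ for $i>p'$. Define

$$\omega_\nu(l)=e^{(a_\nu\tau_l-|\nu|)\lambda},\qquad R=e^{(\bar a-1)\lambda}.$$

These weights have the following properties.

- A product of an odd number of weights is at most the weight of the sum of their indices, with equality if that sum is steered.
- We have $\omega_\nu\le R^{|\nu|}$, and $a_\nu\ge3\bar a/2$ whenever $|\nu|\ge3$.
- If $\nu$ is not steered, then $\omega_\nu\le e^{(2\bar a-3)\lambda}=o(\kappa)$.

Fix a large $K$, to be chosen in Step 4; in case a) it is at least the degree of $f$ in $y$. Write the Taylor polynomial of $\xi_l$ at $0$ as $\sum_{|\nu|\le K}\omega_\nu(l)X_\nu(l)y^\nu$. By (2),

$$X_\nu(l+1)=e^{-a_\nu\lambda(\tau_{l+1}-\tau_l)}\big(X_\nu(l)+\kappa\mathsf W_lX_\nu(l)+\kappa(N_\nu(w_i))_{i\le d}\big).\tag{10}$$

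Here $N_\nu(w)$ is an odd polynomial, with bounded coefficients, in the variables $\langle w,X_{\nu'}(l)\rangle$ with $|\nu'|<|\nu|$. It vanishes if $|\nu|=1$. Let $\hat V_l$ be the $(d+1)\times(p+1)$ matrix of the $X_\nu(l)$ with $|\nu|=1$, and let $V_l$ consist of its first $d$ rows.

We construct a measure $\mathbb Q$ under which, given the past, the rows of $\mathsf W_l$ are independent with densities $\pi_{l,i}$ relative to the standard Gaussian law. Let $\|\cdot\|_2$ and $\|\cdot\|_4$ denote Gaussian norms, and put $\chi_l^2=\sum_i\|\pi_{l,i}-1\|_2^2$. We will have $\chi_l\le1$. For any odd function $\psi$, Cauchy–Schwarz gives, conditionally on the past,

$$\big|\mathbb E_{\mathbb Q}(\psi(w_i))_i\big|\le\chi_l\|\psi\|_2,\qquad\mathbb E_{\mathbb Q}\big|(\psi(w_i))_i\big|^2\le2d\|\psi\|_4^2.\tag{11}$$

Steps 1 to 3 impose bounds on the state. At the first violation we stop, and use $\pi\equiv1$ from then on. All estimates refer to the stopped processes. Given $\eta>0$, we choose the thresholds successively so that the $\mathbb Q$-probability of stopping is at most $\eta$ for large $L$.

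**Step 1: the linear coefficients.** Fix a $d\times(p+1)$ matrix $\bar V$ with orthonormal columns and zero first row. It exists because $d\ge p+2$. Choose a path $\bar V_l$ from $V_0$ to $\bar V$ in $T$ steps of size $O(1/T)$, and keep it constant afterwards.

We require that this path, augmented by the last row of $\hat V_0$, have singular values in $[c,C]$. This amounts to boundedness and uniform injectivity on the $p$-dimensional kernel of that row. Such a path exists because the injective maps from $\mathbb R^p$ to a space of larger dimension form a connected open set. The constants are uniform by compactness, since we may work in a subspace of dimension at most $2p+2$.

During alignment and expansion, give $\mathsf W_l$ the mean $H_l$ defined by

$$\kappa H_l=(m_l\Theta_l-V_l)\hat V_l^+,\qquad m_l=\bar V_{l+1}+(1-\lambda/L)(V_l-\bar V_l).$$

Here $\Theta_l=\operatorname{diag}(e^{a_i\lambda(\tau_{l+1}-\tau_l)})$ and $\hat V_l^+$ is the pseudoinverse. By (10), the conditional mean of $V_{l+1}$ is $m_l$. Stop if $D_l=|V_l-\bar V_l|$ exceeds $\lambda^{-1/8}$. The noise is Gaussian with total variance $O(1/L)$, so

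$$\mathbb E_{\mathbb Q}[D_{l+1}^4\mid\text{past}]\le(1-\lambda/L)D_l^4+CD_l^2/L+C/L^2\le D_l^4+\frac C{\lambda L}.$$

This stop therefore has probability $O(\lambda^{-1/2})$.

During alignment, $|\kappa H_l|\le C\lambda/L$. During expansion, $m_l\Theta_l-V_l=(\lambda/L)(\bar V\operatorname{diag}(a)+o(1))$ and $\|\hat V_l^+\|\le1+o(1)$, whence

$$|\kappa H_l|\le(|a|+o(1))\lambda/L,\qquad\|\kappa H_l\|\le(\bar a+o(1))\lambda/L.\tag{12}$$

Thus $\frac12\sum_l|H_l|^2\le(|a|^2+o(1))s$, which bounds the relative entropy of these two phases. Also $|H_l|\to0$, so $\chi_l^2\le2|H_l|^2$. It follows that $\kappa\chi_l\le C\lambda/L$, with $C$ independent of $K$.

**Step 2: the higher coefficients.** We show by induction on $|\nu|\geq3$ that $\max_l|X_\nu(l)|$, taken over these two phases, is tight. Stop when a coefficient of lower degree exceeds its threshold.

By (10) and (11), the conditional variance of $X_\nu(l+1)$ is at most $C(1+|X_\nu(l)|^2)/L$. Its conditional mean $m$ satisfies

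$$|m|\le|X_\nu(l)|+C\kappa\chi_l(1+|X_\nu(l)|).$$

During expansion, (12) and $a_\nu\ge3\bar a/2$ improve this to

$$|m|\le\Big(1-\frac{\bar a\lambda}{4L}\Big)|X_\nu(l)|+\frac{C\lambda}L\le\max\{|X_\nu(l)|,C'\}.$$

Let $Z_l=1+(|X_\nu(l)|-C')_+^2$. Adding centered noise increases the expected squared distance to a ball by at most the variance of the noise. So the conditional expectation of $Z_{l+1}$ is at most $(1+C/L)Z_l$ during expansion, and at most $(1+C/L+C\kappa\chi_l)Z_l$ otherwise. Since $\sum\kappa\chi_l=O(1)$ over alignment, the maximal inequality for nonnegative supermartingales proves tightness.

**Step 3: steering the output.** In this phase we tilt only the first row. The steered coefficients form a closed subsystem of (10). Index the following vectors by the steered $\nu$:

$$S_l=\big(X_{\nu,1}(l)/\kappa\big)_\nu,\qquad S^*=(f_\nu/\omega_\nu)_\nu.$$

In case b) put $S^*=0$. The hypothesis in a) gives $|S^*|\le C/\kappa$. Step 2 gives the same bound for $S_l$ at the start of the phase.

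We have $S_{l+1}=S_l+\psi_l(w_1)$, where $\psi_l(w)$ lists the steered Taylor coefficients of $\phi(\langle w,\Xi(y)\rangle)$ and $\Xi(y)=\sum_{\text{steered}}X_\nu(l)y^\nu$.

If $\hat V_l$ is injective, the components of $\psi_l$ are linearly independent polynomials in $w$. To see this, suppose that a nonzero functional $\ell$ of the coefficients vanishes on every $\psi_l(w)$. Replace $w$ by $tw$ and compare powers of $t$. By Assumption 2.2, $\ell$ annihilates $\langle w,\Xi(y)\rangle^j$ for every odd $j\le K$. Let $j$ be the highest degree on which $\ell$ is nonzero. Then $\ell$ annihilates $\langle\hat V_l^\top w,y\rangle^j$ for all $w$. These powers span the forms of degree $j$, a contradiction.

Stop if a steered $|X_\nu|$ exceeds a large constant $C_2$, or if the least singular value of $\hat V_l$ falls below $1/2$. Let $g$ be the projection of $w$ onto a subspace of bounded dimension containing the steered $X_\nu$. By compactness,

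$$\Sigma_l=\mathbb E\big[\psi_l\psi_l^\top\mathbb 1\{|g|\le1\}\big]\succeq c\,\mathrm I.$$

Let $n_l$ be $\lambda$ plus the number of remaining steering layers, and set

$$M_l=\frac{S_l-S^*}{n_l},\qquad\pi_{l,1}=1-M_l^\top\Sigma_l^{-1}\psi_l\,\mathbb 1\{|g|\le1\}.$$

Stop also if $|M_l|$ exceeds a small constant. Then $\pi_{l,1}$ is positive, and it integrates to one by oddness. Moreover $\chi_l\le C|M_l|$ and $\mathbb E_{\mathbb Q}[\psi_l(w_1)\mid\text{past}]=-M_l$. Consequently

$$M_{l+1}=M_l+\frac{\psi_l(w_1)+M_l}{n_l-1}$$

is a martingale. It starts at size $O(1/(\kappa T))=o(1)$, and its variance accumulated up to layer $l$ is at most $C/n_l\le C/\lambda$. By Doob's inequality, $\max_l|M_l|\to0$ in probability. Summing over the phase,

$$\mathbb E_{\mathbb Q}\sum_l\chi_l^2\le\frac C{\kappa^2T}+C\lambda\le Cd\lambda.\tag{13}$$

This also bounds the relative entropy of the phase, which is therefore $o(s)$.

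We check the other stops. The coordinates $2,\dots,d$ of the steered coefficients are martingales of total variance $O(T/L)=o(1)$. Since the first row of $\bar V$ is zero, the singular value bound holds with probability tending to one.

The conditional mean of $S_{l+1}-S^*$ is $(1-1/n_l)(S_l-S^*)$. Hence $\kappa^2|S_l-S^*|^2$ has total positive drift $O(\kappa^2T)=o(1)$. Its initial bound does not depend on $C_2$. So the stop at $C_2$ has small probability once $C_2$ is large.

Finally, stop if $\sum\chi_l^2$ over this phase exceeds a large multiple of $d\lambda$, which is unlikely by (13). Cauchy–Schwarz then gives $\sum\kappa\chi_l=O(1)$ over the phase. The induction of Step 2 now shows that the unsteered coefficients remain tight as well.

If no stop occurs, then $|S_l-S^*|\le\lambda$ at the end of steering. We have $\omega_\nu\lambda\to0$ for all $\nu$, and $\omega_\nu=o(\kappa)$ for unsteered $\nu$. So the Taylor polynomial of $\xi_{l,1}/\kappa$ equals $f+o(1)$ in case a) and $o(1)$ in case b), uniformly in $z\in\mathbb B$.

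**Step 4: the remainder and the return to the prior.** Fix $z\in\mathbb B$, and let $e_l$ be the difference between $\xi_l(y)$ and its Taylor polynomial. Then $e_0=0$ and $e_{l+1}=e_l+\kappa(\psi(w_i))_i$ for an odd function $\psi$. The bound $|\phi'|\le1$ and Taylor's formula give $\|\psi\|_4\le2|e_l|+C_KR^{K+1}$ before stopping.

By (11), one layer multiplies the conditional expectation of $|e_l|^2+C_K^2R^{2K+2}$ by at most $1+C\kappa\chi_l+C/L$. Over all phases, $\sum\kappa\chi_l\le C\lambda+O(1)$. Hence, at the end of steering,

$$\mathbb E_{\mathbb Q}\Big[\int_{\mathbb B}|e_l|^2dz\,;\ \text{no stop}\Big]\le C_K'L^CR^{2K+2},$$

where the exponent $C$ does not depend on $K$ or $\eta$. Given any $A$, we can therefore choose $K$ so that the event

$$\mathcal G=\Big\{\text{no stop},\ \int_{\mathbb B}|e_l|^2dz\le L^{-A}\Big\}$$

has $\mathbb Q(\mathcal G)\ge1-2\eta$ for large $L$. The entropy inequality gives

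$$-\log\Pr(\mathcal G)\le\frac{\mathrm{KL}(\mathbb Q\,\|\Pr)+\log2}{\mathbb Q(\mathcal G)}\le\frac{|a|^2+o(1)}{1-2\eta}\,s.$$

Apply Corollary A.2 with $j=1$ and $\theta=|a|+1$. It shows that $z\mapsto\xi_l$ is $L^{C}$-Lipschitz, with $C$ independent of $K$, outside an event which for small $\eta$ is negligible relative to $\mathcal G$. On $\mathcal G$ the Taylor polynomial has bounded Lipschitz constant. If $A$ is large, the Lipschitz and $L^2$ bounds together imply $\sup_{\mathbb B}|e_l|\le L^{-2}=o(\kappa)$. Letting $\eta\downarrow0$ proves case a).

**Step 5: the final layers in case b).** Let $\bar V'$ consist of the first $p'$ columns of $\bar V$. On the event just constructed, the output is $o(1)$ and $\xi_l=R(\bar V'y'+o(1))$, uniformly on $\mathbb B$. The latter relation persists for $h$ more layers, since each changes $\xi$ by at most $C\kappa\sqrt d=o(R)$.

If the first row of the $j$-th final layer is within distance $1$ of $\bar V'v_j/R$, that layer adds $\phi(\langle v_j,y'\rangle)+o(1)$ to the output. These $h$ events are independent of the past. Their joint probability is at least $\exp(-Cd\log d-CR^{-2})$. This is $e^{-o(s)}$, because $R^{-2}=L^{1-\bar a}\le d$ for large $L$. □

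*Proof of Theorem 2.1 i).* First let $f\in\mathcal V_{k,m}$ with $J(k,m)<I_\infty$. By approximation we may assume $f=P(z)+Q(z-c)$. With $y_1=z-c$ and $y_2=1$, it is a linear combination of $y_1^j$ for odd $j\le k$ and $y_1^jy_2$ for even $j\le m$.

The minimizer in (1) has $a_2=0$ if $m=0$. If $m\ge2$, it is a nonnegative combination of the constraint normals $(k,0)$ and $(m,1)$. In both cases $0\le a_2\le a_1/2$ and $a_1<1-\gamma$. After an arbitrarily small increase of $a_1$, Proposition C.1 a) applies and gives the cost $J(k,m)$.

Next let $f$ be any continuous function, and take $y_1=z+2$, $y_2=1$ and $a_2=0$. The range of $y_1$ is disjoint from its reflection, so odd polynomials in $y_1$ are dense. If $\gamma=0$, case a) with $\bar a$ close to $1$ gives cost at most $1$.

If $\gamma>0$, consider the closed additive group generated by the functions $\phi(vy_1)$, $v\in\mathbb R$. It contains $N\phi(vy_1/N)$ for all integers $N\geq1$, and hence the limit $vy_1$. Inductively, subtract the Taylor terms of degree below $j$ from $N^j\phi(vy_1/N)$ and let $N\to\infty$. This shows that the group contains every real multiple of $y_1^j$ for odd $j$. As $\phi$ is odd, the finite sums in case b) are therefore dense. Letting $\bar a\downarrow1-\gamma$ gives the cost $I_\infty$. □

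*Proof of Theorem 2.2 ii) and iii).* For ii), repeat the last argument with $p'=p$, $y'=z+2e_1$, $y_{p+1}=1$ and $a_{p+1}=0$. The powers $\langle v,y'\rangle^j$ with $j$ odd span the odd polynomials in $y'$, and $|a|^2=p\bar a^2$.

For the lower bound on the probability in iii), repeat the proof of Theorem 2.1 i) with $\langle u,z\rangle$ in place of $z$. Complete the basis with variables of rate $a_i=0$. For the upper bound, restrict $f_L$ to the diameter in direction $u$. This is the scalar model with input matrix $Eu$. If $r<I(g)$, then $g$ has positive distance from the closed set $\{I\le r\}$, and Theorem 2.1 ii) applies. □

## D Proof of Theorem 2.3

We first record four estimates. The symbol $o_P$ refers to the law of the data.

*Small balls.* Let $B$ be the supremum-norm ball of radius $\varepsilon$ around a continuous function $g$. Apply Jensen's inequality to $\Pi(\cdot\mid B)$. The averaged log-likelihood ratio is a sum of i.i.d. terms with bounded variance, so

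$$\log\int\Lambda\,d\Pi\ge\log\Pi(B)-\tfrac n2\big((\|g-f_0\|_\mu+\varepsilon)^2+o_P(1)\big).\tag{14}$$

*Near polynomials.* Fix $K$ and a sequence $\varepsilon_L\to0$. The law of large numbers on the finite-dimensional span of $\mathcal P_K$ and $f_0$ gives

$$\tfrac2n\log\Lambda(f)\le-\|g-f_0\|_\mu^2+o_P(1)\big(1+\|g-f_0\|_\mu^2\big),\tag{15}$$

uniformly over $g\in\mathcal P_K$ and $\|f-g\|_\infty\le\varepsilon_L$.

*Arbitrary sets.* Since $\mathbb E\Lambda(f)=1$, Markov's inequality gives, for deterministic sets $\mathcal R=\mathcal R_L$,

$$\int_{\mathcal R}\Lambda\,d\Pi\le\Pi(\mathcal R)e^{o_P(s)}.\tag{16}$$

*A single test.* Under regression function $f$, the statistic $T_n=n^{-1}\sum_ie^{-(Y_i-f_0(Z_i))^2/2}$ has mean

$$2^{-1/2}\int e^{-(f-f_0)^2/4}d\mu\le2^{-1/2}-c\rho(f,f_0)^2.$$

Fix $\eta>0$. The event $\{T_n\ge2^{-1/2}-c\eta^2/2\}$ has probability tending to one under $f_0$. By Hoeffding's inequality, it has probability at most $e^{-c'n\eta^4}$ under every $f$ with $\rho(f,f_0)\ge\eta$. Fubini's theorem and Markov's inequality give

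$$\int_{\mathcal R\cap\{\rho(f,f_0)\ge\eta\}}\Lambda\,d\Pi\le\Pi(\mathcal R)e^{-c'n\eta^4+o_P(s)}.\tag{17}$$

*Proof of i).* Let $\mathcal F_*=\inf\mathcal F$, so that $\mathcal F_*\le\mathcal F(f_0)\le I_\infty$. If $\mathcal F_*=I_\infty$, then $f_0$ is a minimizer. Otherwise the minimization takes place on a closed finite-dimensional level set of $I$, where $\mathcal F$ is lower semicontinuous and coercive. So the set $\mathcal M$ of minimizers is nonempty. Theorem 2.1 i) and (14) give

$$\int\Lambda\,d\Pi\ge e^{-(\mathcal F_*+o_P(1))s}.\tag{18}$$

Fix $0<r<I_\infty$, and let $0=r_0<\dots<r_h$ be the values of $I$ in $[0,r]$. Let $\mathcal B_i$ consist of the functions within $\varepsilon_L$ of $\{I\le r_i\}$ but not within $\varepsilon_L$ of an earlier level set. Let $\mathcal R$ be the complement of their union. If $\varepsilon_L\to0$ slowly enough, Theorem 2.1 ii), applied at levels increasing to $r_i$ and at level $r$, gives

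$$\Pi(\mathcal B_i)\le e^{-(r_i-o(1))s},\qquad\Pi(\mathcal R)\le e^{-(r-o(1))s}.$$

By (15) and (16), the evidence is at most $e^{-(\min\{\mathcal F_*,r\}-o_P(1))s}$. Letting $r\uparrow I_\infty$ and using (18) proves the formula for the evidence.

Now let $\mathcal A=\{f:\rho(f,\mathcal M)\ge\eta\}$. By (15), the contribution of $\mathcal A\cap\mathcal B_i$ has exponential rate at least

$$\inf\big\{r_i+\alpha\|g-f_0\|_\mu^2:\ I(g)\le r_i,\ \rho(g,\mathcal M)\ge\eta/2\big\}.$$

If finite, this infimum is attained at some $g\notin\mathcal M$. It therefore exceeds $\mathcal F_*$, and the contribution is negligible relative to (18).

It remains to treat $\mathcal A\cap\mathcal R$. If $\mathcal F_*<I_\infty$, choose $r>\mathcal F_*$ and use (16). If $\mathcal F_*=I_\infty$, then $f_0\in\mathcal M$, so (17) applies. Choosing $r>I_\infty-2\alpha c'\eta^4$ makes the contribution negligible in this case too.

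*Proof of ii).* An affine function is a ridge function of cost zero. By Theorem 2.2 iii) and (14), the bound (18) holds with $\alpha\|f_0-f_{\rm lin}\|_\mu^2<I_1$ in place of $\mathcal F_*$. By Theorem 2.2 i) with $k=1$ and (16), the functions farther than $\varepsilon_L$ from $\mathcal P_1$ contribute at most $e^{-(I_1-o_P(1))s}$. By (15), among the remaining functions those with $\rho(f,f_{\rm lin})\ge\eta$ also make a negligible contribution.

*Proof of iii).* Since $s=o(n)$, Theorem 2.2 ii) and (14) with $g=f_0$ give $\int\Lambda\,d\Pi\ge e^{-o_P(n)}$. The claim follows from (17) with $\mathcal R=C(\mathbb B)$. □
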